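\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\eq}[1]{(\ref{eq:#1})}
\newcommand{\thm}[1]{Theorem~\ref{thm:#1}}
\newcommand{\lem}[1]{Lemma~\ref{lem:#1}}
\newcommand{\cor}[1]{Corollary~\ref{cor:#1}}
\newcommand{\prop}[1]{Proposition~\ref{prop:#1}}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\begin{document}
\title{On independence of time and cause\\ for an arbitrary order statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n\ge2$ independent real random variables, call their $k$th smallest value the time and the set of variables attaining it the cause. Assuming that the time is not constant and that each variable attains it with positive probability, we determine, for every $k$, all distributions for which time and cause are independent. The case $k=1$ is Kella's characterization by exponential and geometric distributions. Without ties, the solutions with given distributions of time and cause are parametrized by the points at which the distribution functions cross. There are exactly $\binom{n-1}{k-1}$ of them when the most likely cause is unique, only the i.i.d.\ one when all causes are equally likely, and otherwise, for $1<k<n$, a continuum. With ties, solutions exist only for the minimum, the maximum and the median of an odd number of variables, and all of them are listed.
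\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} Primary 62E10; Secondary 62G30, 60E05, 90B25.

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent real random variables, say the failure epochs of the components of a system which stops at the $k$th failure. The {\em time} $T$ is the $k$th smallest of them and the {\em cause} is the random set $C=\{i\,|\,X_i=T\}$. We ask for which distributions $T$ and $C$ are independent.

For the minimum this was answered by Kella~\cite{k22}. His main theorem says that if $n=2$, $k=1$ and each variable is strictly smaller than the other with positive probability, then independence holds precisely when, up to a common strictly increasing transformation, both variables are exponential or both are geometric. He deduces the same for the minimum of $n$ variables, and a change of sign gives the maximum.

For $1<k<n$ two examples come to mind. If the variables are i.i.d.\ and continuous, then ranks are independent of order statistics, so $T$ and $C$ are independent for every $k$. If $n=2k-1$ fair coins are tossed, then the outcome of the majority is independent of which coins form the majority. Neither example indicates what to expect from continuous variables when the causes are not equally likely.

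This paper extends Kella's theorem to every $k$. No continuity is required. We assume only that $T$ is not constant (otherwise independence is automatic) and that $p_i=P(X_i=T)>0$ for all $i$. Under these assumptions the answer is as follows.
\begin{itemize}
\item Without ties, every positive probability vector $(p_i)$ and every continuous distribution of $T$ can occur. The variables with the largest $p_i$ share one distribution function. Each of the other distribution functions crosses it at most once, and from above. At most $k-1$ of them start above it and at most $n-k$ end below it. Subject to these two restrictions, each choice of crossing points gives exactly one solution. In particular, if the largest $p_i$ is unique there are exactly $\binom{n-1}{k-1}$ solutions.
\item With ties, besides the geometric solutions for $k=1$ and $k=n$, there is only a slight extension of the coin tossing example, with $n=2k-1$.
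\end{itemize}

For the minimum of continuous variables, the connection with proportional hazards goes back to \cite{a59,a63,s65,n70}; see also \cite{bk93} and, for dependent variables, \cite{kp91}. The closest work on general $k$ is that of Vila and Almeida~\cite{va26}. Their Theorem~1 shows, for nonnegative variables, that $T$ is independent of $\{X_i=T\}$ if and only if the distribution of $X_i$, reweighted by the conditional probability of having rank $k$, is that of $T$. They turn this into proportionality conditions on hazard rates and reversed hazard rates for $k=1$ and $k=n$. For other $k$ the criterion is a system of equations in the unknown distributions (it is \eq{basic} below when there are no ties). To our knowledge this system has not been solved before.

Related systems of differential equations arise in identification problems where the set of failed components \cite{m81} or the winner of an auction \cite{k13} is observed. The expression we use for the joint distribution of time and cause is the one behind the importance measure of \cite{bp75}. Our existence proof is a standard monotone iteration, once the equations are put in a suitable form, and the uniqueness proof is in the spirit of the sliding method of \cite{bn91}.

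The results are stated and proved in Section~\ref{setup}. Section~\ref{discussion} gives an example and comments on the assumptions.

\section{Setup and main results}\label{setup}

Throughout, $n\ge2$, $1\le k\le n$ and $[n]=\{1,\ldots,n\}$. The variables $X_1,\ldots,X_n$ are independent and almost surely (a.s.) finite, $F_i$ is the cumulative distribution function (cdf) of $X_i$, and $T$ and $C$ are as above. We write `$\sim$' for {\em is distributed as} and {\em iff} for {\em if and only if}. Inequalities between vectors are coordinatewise.

\begin{Definition}
Time and cause are independent if $T$ is independent of the random set $C$. There are ties if $P(|C|>1)>0$. The variables are nondegenerate if $T$ is not a.s.\ constant and $p_i=P(i\in C)>0$ for every $i$.
\end{Definition}

For $n=2$, $k=1$, the three values of $C$ correspond to $\{X_1<X_2\}$, $\{X_1>X_2\}$ and $\{X_1=X_2\}$, so this is the notion of independence in \cite{k22}. The next terms are also taken from there.

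\begin{Definition}
The variables are $g$-exponential (resp., $g$-geometric) if $X_i\sim g(V_i)$ for all $i$, where each $V_i$ is exponential (resp., geometric on $\{1,2,\ldots\}$ with parameter in $(0,1)$). The parameters may depend on $i$, but $g$ may not.
\end{Definition}

Replacing each $X_i$ by $-X_i$ and $k$ by $n+1-k$ turns $(T,C)$ into $(-T,C)$. We call this {\em reflection}. We begin with ties, which can be handled by elementary means.

\begin{Proposition}\label{prop:ties}
Assume that the variables are nondegenerate and that there are ties.
\begin{description}
\item{\rm(i)} For $k=1$ (resp., $k=n$), time and cause are independent iff the variables are $g$-geometric for a strictly increasing (resp., decreasing) $g$. This form already follows if $T$ is independent of each event $\{i\in C\}$ separately.
\item{\rm(ii)} For $1<k<n$, time and cause are independent iff $n=2k-1$ and there are $t_1<t_2$ and $a_1,\ldots,a_n\in(0,\frac12]$, at least $k$ of the $a_i$ being $\frac12$, such that for all $i$
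\begin{equation}\label{eq:two}
\begin{aligned}
P(X_i=t_1)&=P(X_i=t_2)=a_i\,,\\
P(X_i<t_1)&=P(X_i>t_2)=\tfrac12-a_i\,.
\end{aligned}
\end{equation}
\end{description}
\end{Proposition}

\begin{proof}[\bf Proof:]
Suppose that $T$ is independent of each $\{i\in C\}$. Let $D$ be the countable set of points which are atoms of some $X_i$. Two of the variables a.s.\ do not agree outside $D$, so
\[
0=E\big[(|C|-1)1_{\{T\notin D\}}\big]=(E|C|-1)P(T\notin D)\,.
\]
As $E|C|>1$, the time is discrete, and it has at least two atoms. At each of them $P(X_i=t)\ge p_iP(T=t)>0$ for all $i$.

(i) By reflection take $k=1$. For an atom $t$ of $T$ let $\alpha_i(t)=P(X_i=t\,|\,X_i\ge t)$ and $\alpha(t)=P(T=t\,|\,T\ge t)$. Since $P(X_i=T=t)=\alpha_i(t)P(T\ge t)$, we have $\alpha_i(t)=p_i\alpha(t)$. Hence $\alpha(t)$ is a positive zero of
\[
\alpha\mapsto 1-\prod_{i=1}^n(1-p_i\alpha)-\alpha\,.
\]
This function is strictly concave on $[0,1]$ and vanishes at $0$. Thus $\alpha(t)=\alpha$ does not depend on $t$, and $\alpha<1$ because there are two atoms.

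It follows that $T$ has no largest atom. The atoms to the left of an atom $t$ have mass at least $\alpha P(T\ge t)$, so there are finitely many of them. The atoms therefore form a sequence $g(1)<g(2)<\cdots$. For Borel $B\subset(-\infty,g(r)]$ we have $P(T\in B)\ge P(X_i\in B)\prod_{j\ne i}P(X_j\ge g(r))$, so on $(-\infty,g(r)]$ the variable $X_i$ charges only $g(1),\ldots,g(r)$. By induction, $P(X_i=g(r))=\alpha_i(1-\alpha_i)^{r-1}$ with $\alpha_i=p_i\alpha\in(0,1)$. Conversely, for such variables and nonempty $S\subset[n]$,
\[
P(T=g(r),C=S)=\prod_{i=1}^n(1-\alpha_i)^{r-1}\cdot\prod_{i\in S}\alpha_i\prod_{i\notin S}(1-\alpha_i)\,,
\]
which is a function of $r$ times a function of $S$.

(ii) Let time and cause be independent. By reflection assume that $n\ge2k-1$. For an atom $t$ of $T$ let $a_i(t)=P(X_i=t)$. Since $1<k<n$,
\begin{align*}
P(T=t,C=[n])&=\prod_ja_j(t)\,,\\
P(T=t,C=[n]\setminus\{i\})&=(1-a_i(t))\prod_{j\ne i}a_j(t)\,.
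\end{align*}
The ratio of these does not depend on $t$, so neither does $a_i(t)=a_i$. Thus $T$ has finitely many atoms $t_1<t_2<\cdots$, all of the same mass, and $a_i\le\frac12$. The numbers $x_j(t)=P(X_j<t\,|\,X_j\ne t)$ increase strictly along these atoms. For $B\subset[n]$ with $|B|=k$,
\[
P(T=t,C=[n]\setminus B)=(1-f_B(t))\prod_{j\notin B}a_j\prod_{j\in B}(1-a_j)\,,
\]
where
\[
f_B(t)=\prod_{j\in B}x_j(t)+1_{\{n=2k-1\}}\prod_{j\in B}(1-x_j(t))\,.
\]
Hence $f_B$ is constant along the atoms. The first product increases strictly, so $n=2k-1$.

Since $P(T<t_1)=0$, at most $k-1$ of the $x_j(t_1)$ are positive. Choose $B_0$ with $|B_0|=k$ on which they vanish. Then $f_{B_0}(t_2)=f_{B_0}(t_1)=1$. This says that $k\ge2$ independent trials with positive success probabilities $x_j(t_2)$ agree a.s., so $x_j(t_2)=1$ for $j\in B_0$. In particular $t_1,t_2$ are the only atoms of $T$. No $X_j$ charges $(t_1,t_2)$, since otherwise so would $T$, by placing $k-1$ of the other variables at $t_1$ and $k-1$ at $t_2$. Finally, let $B$ consist of any $j$ and $k-1$ elements of $B_0\setminus\{j\}$. Then $f_B(t_1)=f_B(t_2)$ reads $1-x_j(t_1)=x_j(t_2)$, that is, $P(X_j<t_1)=P(X_j>t_2)$. This proves \eq{two}, with $a_j=\frac12$ on $B_0$.

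Conversely, under the stated conditions $T\in\{t_1,t_2\}$ a.s., and $(T,C)$ is determined by which of the sets $(-\infty,t_1)$, $\{t_1\}$, $\{t_2\}$, $(t_2,\infty)$ contains each $X_i$. Reversing the order of these four sets preserves probabilities, preserves $C$ and interchanges the two values of $T$. So $T$ and $C$ are independent.
\end{proof}

We next define the distributions which replace the exponential ones. For $x\in(0,1)^n$ consider independent trials with success probabilities $x_1,\ldots,x_n$, and let $w_i(x)>0$ be the probability of exactly $k-1$ successes among the trials other than $i$. Given a probability vector $p$ with positive entries, fix an index $\ell$ at which it is largest and put
\[
\kappa_j=p_j/p_\ell\in(0,1]\,,\qquad J=\{j\,|\,\kappa_j<1\}\,.
\]

\begin{Definition}
A profile for $p$ is a vector $\psi=(\psi_1,\ldots,\psi_n)$ of increasing homeomorphisms of $[0,1]$, continuously differentiable on $(0,1)$, such that
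\begin{equation}\label{eq:ode}
\psi_j'(s)=\kappa_j\,\frac{w_\ell(\psi(s))}{w_j(\psi(s))}\,,\qquad j\in[n],\ 0<s<1\,.
\end{equation}
It has crossing vector $c\in[0,1]^J$ if, for all $s\in(0,1)$, $\psi_j(s)=s$ when $j\notin J$ and $\psi_j(s)-s$ has the same sign as $c_j-s$ when $j\in J$.
\end{Definition}

Note that \eq{ode} forces $\psi_\ell(s)=s$. The values $c_j=1$ and $c_j=0$ mean that $\psi_j$ stays above and below the diagonal, respectively. Let
\[
\Gamma_k(p)=\big\{c\in[0,1]^J\,\big|\ \#\{j\,|\,c_j>0\}\le k-1,\ \ \#\{j\,|\,c_j<1\}\le n-k\big\}\,.
\]

For $1<k<n$ and $i\ne j$, let $N$ be the number of successes among the trials other than $i,j$, and put
\[
\rho_{ij}(x)=\frac{P(N=k-2)}{P(N=k-1)}\,,\qquad Q(s,\rho)=\frac{\rho-1}{s\rho+1-s}\,,\qquad\gamma=\frac n{n+1}\,.
\]
For $s\in(0,1)$, the function $Q(s,\cdot)$ is strictly increasing on $(0,\infty)$ and lies between $-1/(1-s)$ and $1/s$.

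In this notation reflection replaces $x$ by $1-x$ and $k$ by $n+1-k$. It preserves $w_i$ and inverts $\rho_{ij}$, while $Q(1-s,1/\rho)=-Q(s,\rho)$. It takes a profile $\psi$ to the profile $1-\psi(1-\cdot)$, a crossing vector $c$ to $1-c$, and $\Gamma_k(p)$ to $\Gamma_{n+1-k}(p)$.

\begin{Lemma}\label{lem:rho}
Let $1<k<n$, $x\in(0,1)^n$, $i\ne j$, $\rho=\rho_{ij}(x)$ and $s\in(0,1)$. Call $x_h$, $h\ne i,j$, the other coordinates.
\begin{description}
\item{\rm(i)} $\displaystyle\frac{w_i(x)}{w_j(x)}=\frac{x_j\rho+1-x_j}{x_i\rho+1-x_i}=1+(x_j-x_i)Q(x_i,\rho)$.
\item{\rm(ii)} $\rho$ is strictly decreasing in each of the other coordinates.
\item{\rm(iii)} If at least $k-1$ of the other coordinates are $\ge s$, then $s\rho\le n(1-s)$ and $Q(s,\rho)\le\gamma/s$.
\item{\rm(iv)} If at most $k-2$ of the other coordinates are $>s$, then $Q(s,\rho)\ge(1-\gamma)/s-\gamma/(1-s)$.
\end{description}
\end{Lemma}

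\begin{proof}[\bf Proof:]
Part (i) follows from $w_i(x)=x_jP(N=k-2)+(1-x_j)P(N=k-1)$.

We have $\rho=e_{k-2}/e_{k-1}$, where $e_r$ is the $r$th elementary symmetric polynomial in the odds $y_h=x_h/(1-x_h)$, $h\ne i,j$. Fix $h$ and let $E_r$ be the same polynomial with $y_h$ left out (zero for $r<0$ and $r>n-3$). Then
\[
\rho=\frac{E_{k-2}+y_hE_{k-3}}{E_{k-1}+y_hE_{k-2}}\,.
\]
Newton's inequalities \cite[Sec.~2.22]{hlp52} give $E_{k-3}E_{k-1}<E_{k-2}^2$, and (ii) follows.

Put $\sigma=s/(1-s)$ and $z=\sigma\rho$, so that
\begin{equation}\label{eq:Q}
Q(s,\rho)=\frac z{1+z}\cdot\frac1s-\frac1{1+z}\cdot\frac1{1-s}\,.
\end{equation}
In case (iii), each set of $k-2$ other indices can be enlarged by an index $h$ with $y_h\ge\sigma$, and each set of $k-1$ indices arises in this way at most $n$ times. Thus $\sigma e_{k-2}\le ne_{k-1}$, that is, $z\le n$. The hypothesis of (iv) is the reflection of that of (iii), so it gives $z\ge1/n$. Both bounds on $Q$ now follow from \eq{Q}.
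\end{proof}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $n\ge2$ and $1\le k\le n$.

\smallskip\noindent
{\rm(A)} Let $p$ be a probability vector with positive entries. Every profile for $p$ has a crossing vector, and it lies in $\Gamma_k(p)$. Every $c\in\Gamma_k(p)$ is the crossing vector of exactly one profile, denoted $\psi^{p,c}$.

\smallskip\noindent
{\rm(B)} Let $X_1,\ldots,X_n$ be independent and nondegenerate. Then time and cause are independent iff one of the following holds.
\begin{description}
\item{\rm(a)} For some positive probability vector $p$, some $c\in\Gamma_k(p)$ and some strictly increasing $g:(0,1)\to\mathbb R$, we have $X_i\sim g(V_i)$ for all $i$, where $V_i$ has cdf $\psi^{p,c}_i$.
\item{\rm(b)} $k=1$ (resp., $k=n$) and the variables are $g$-geometric for a strictly increasing (resp., decreasing) $g$.
\item{\rm(c)} $n=2k-1$ and the variables are as in \prop{ties}(ii).
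\end{description}
In case {\rm(a)} there are no ties and $P(C=\{i\})=p_i$. In cases {\rm(b)} and {\rm(c)} there are ties.
\end{Theorem}

\begin{proof}[\bf Proof:]
For $k=1$, \eq{ode} reads $\psi_j'=\kappa_j(1-\psi_j)/(1-s)$. The only profile is
\begin{equation}\label{eq:k1}
\psi_j(s)=1-(1-s)^{\kappa_j}\,,
\end{equation}
and its crossing vector is $0$, the only element of $\Gamma_1(p)$. Reflection gives (A) for $k=n$. Steps~1--4 prove (A) for $1<k<n$, and Step~5 proves (B) for all $k$.

By \lem{rho}(i), with $d_j(s)=\psi_j(s)-s$ and $q_j(s)=Q(s,\rho_{j\ell}(\psi(s)))$, equation \eq{ode} for $j\ne\ell$ is equivalent to
\begin{equation}\label{eq:lin}
d_j'=-(1-\kappa_j)+\kappa_jq_jd_j\,.
\end{equation}

\medskip\noindent
{\em Step 1. In any profile, at most $k-1$ of the $d_j$ are positive on a right neighborhood of $0$, and at most $n-k$ are negative on a left neighborhood of~$1$.}

By reflection it suffices to prove the first assertion. Suppose that $|U|=k$ and $d_j>0$ on $(0,\varepsilon]$ for all $j\in U$. Then $\ell\notin U$. For $j\in U$, \lem{rho}(iii) gives $q_j\le\gamma/s$ on this interval, so $d_j'\le\gamma d_j/s$ by \eq{lin}. Thus $d_j(s)s^{-\gamma}$ is nonincreasing, and for some $\delta>0$
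\begin{equation}\label{eq:big}
\mu(s):=\min_{j\in U}\psi_j(s)\ge\delta s^\gamma\,,\qquad 0<s\le\varepsilon\,.
\end{equation}
Now let $j$ attain this minimum at $s$, and let $\rho=\rho_{j\ell}(\psi(s))$. \lem{rho}(iii), with $\psi_j(s)$ in place of $s$, gives $\psi_j(s)\rho\le n(1-\psi_j(s))$. Therefore
\[
\psi_j'(s)=\kappa_j\frac{\psi_j(s)\rho+1-\psi_j(s)}{s\rho+1-s}\le\frac{(n+1)(1-\psi_j(s))}{1-s}\le n+1\,.
\]
The function $\mu$ is locally Lipschitz on $(0,\varepsilon]$, has $\mu'\le n+1$ almost everywhere, and $\mu(0+)=0$. So $\mu(s)\le(n+1)s$, which contradicts \eq{big} since $\gamma<1$.

\medskip\noindent
{\em Step 2. Every profile has a crossing vector in $\Gamma_k(p)$.}

If $j\in J$, then \eq{lin} shows that $d_j'<0$ at every zero of $d_j$ in $(0,1)$. Hence $d_j(s)$ has the sign of $c_j-s$ for a unique $c_j\in[0,1]$. If $j\notin J$ and $j\ne\ell$, then $d_j'=q_jd_j$, so on $(0,1)$ the function $d_j$ vanishes either identically or nowhere.

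Suppose that it vanishes nowhere. As $p_j=p_\ell$, the vector $\psi\circ\psi_j^{-1}$ is a profile with $j$ in the role of $\ell$. Interchanging the two profiles if necessary, we may assume that $d_j>0$. Each $d_i$ is either positive near $0$ or nonpositive throughout. By Step~1, at least $n-k+1$ indices $i$ (including $\ell$) therefore satisfy $\psi_i\le\psi_\ell<\psi_j$ on $(0,1)$. This contradicts the second assertion of Step~1 for $\psi\circ\psi_j^{-1}$. Thus $d_j=0$ for all $j\notin J$, so $c$ is a crossing vector, and $c\in\Gamma_k(p)$ by Step~1. In particular the choice of $\ell$ is immaterial.

\medskip\noindent
{\em Step 3. Every $c\in\Gamma_k(p)$ is the crossing vector of some profile.}

For $j\in J$ let $\eta_j=1-(1-\kappa_j)/(1-\kappa_j\gamma)\in(0,1)$. Let $\mathcal K$ be the set of Borel maps $f:(0,1)\to(0,1)^n$ with $f_j(s)=s$ for $j\notin J$ and, for $j\in J$,
\[
s\le f_j(s)\le1-\eta_j(1-s)\ \text{ if }s\le c_j\,,\qquad
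\eta_js\le f_j(s)\le s\ \text{ if }s\ge c_j\,.
\]
For $f\in\mathcal K$ and $j\in J$ put $q_j^f(v)=Q(v,\rho_{j\ell}(f(v)))$. Consider the $n-2$ coordinates of $f(v)$ other than $j,\ell$, and recall that $c\in\Gamma_k(p)$. If $c_j>0$, at most $k-2$ of them exceed $v$. If $c_j<1$, at most $n-k-1$ of them are below $v$, so at least $k-1$ are $\ge v$. By \lem{rho}, for all $v\in(0,1)$,
\begin{equation}\label{eq:qb}
q_j^f(v)\ge\frac{1-\gamma}v-\frac\gamma{1-v}\ \text{ if }c_j>0\,,\qquad
q_j^f(v)\le\frac\gamma v\ \text{ if }c_j<1\,.
\end{equation}
Define $(\Phi f)_j(s)=s$ for $j\notin J$ and, with oriented integrals,
\begin{equation}\label{eq:Phi}
(\Phi f)_j(s)=s+(1-\kappa_j)\int_s^{c_j}\exp\Big(-\kappa_j\int_s^uq_j^f(v)\,dv\Big)du\,,\qquad j\in J\,.
\end{equation}
By \eq{qb}, the exponential is at most
\begin{equation}\label{eq:dom}
\Big(\frac su\Big)^{\kappa_j(1-\gamma)}\Big(\frac{1-s}{1-u}\Big)^{\kappa_j\gamma}\ \text{ if }s<u<c_j\,,\qquad
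\Big(\frac su\Big)^{\kappa_j\gamma}\ \text{ if }c_j<u<s\,.
\end{equation}
The integrals of these bounds in $u$ are at most $(1-s)/(1-\kappa_j\gamma)$ and $s/(1-\kappa_j\gamma)$, respectively. Hence $\Phi$ maps $\mathcal K$ into itself. Also, $\Phi f$ is continuous on $(0,1)$, because $q_j^f$ is locally bounded.

The map $\Phi$ preserves order. Indeed, increasing $f$ decreases $q_j^f$ by \lem{rho}(ii). For $s<c_j$ this increases the exponential in \eq{Phi}. For $s>c_j$ it decreases the exponential, and the outer integral has negative orientation.

Let $f^0$ be the smallest element of $\mathcal K$. The iterates $\Phi^rf^0$ then increase pointwise to some $\psi\in\mathcal K$. Dominated convergence, with $-1/(1-v)<Q(v,\cdot)<1/v$ for the inner integral and \eq{dom} for the outer one, gives $\psi=\Phi\psi$. So $\psi$ is continuous, hence so are the $q_j^\psi$, and differentiating \eq{Phi} shows that $\psi$ is continuously differentiable and satisfies \eq{lin}. Thus \eq{ode} holds and each $\psi_j$ is strictly increasing. By \eq{Phi}, $\psi_j(s)-s$ has the sign of $c_j-s$ for $j\in J$.

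It remains to check the endpoints for $j\in J$. If $c_j=0$, then $\psi_j(s)\le s$, so $\psi_j(0+)=0$. If $c_j>0$, the first bound in \eq{dom} tends to $0$ as $s\downarrow0$ and is at most the integrable function $(1-u)^{-\kappa_j\gamma}$, so again $\psi_j(0+)=0$. The reflected argument gives $\psi_j(1-)=1$. Hence $\psi$ is a profile.

\medskip\noindent
{\em Step 4. Two profiles $\psi,\varphi$ with the same crossing vector $c$ coincide.}

We may assume that $J\ne\emptyset$. Put $\theta_j=\psi_j^{-1}\circ\varphi_j$ and $\theta=\max_{j\in J}\theta_j$. It suffices to show that $\theta(s)\le s$ for all $s$, since this says that $\varphi\le\psi$ and the two profiles can be interchanged.

Consider a point $s\in(0,1)$ with $u=\theta(s)>s$. Then
\begin{equation}\label{eq:touch}
\varphi(s)\le\psi(u)\,,\qquad\varphi_\ell(s)<\psi_\ell(u)\,.
\end{equation}
Call $j\in J$ {\em active} at $s$ if $\theta_j(s)=u$, that is, $\varphi_j(s)=\psi_j(u)$. An active $j$ cannot have $s\le c_j\le u$, for then $\varphi_j(s)\le\varphi_j(c_j)=c_j=\psi_j(c_j)\le\psi_j(u)$ with at least one strict inequality. Call an active index {\em low} if $c_j<s$ and {\em high} if $c_j>u$. The common value $x_j=\varphi_j(s)=\psi_j(u)$ is below $s$ for a low index and above $u$ for a high one. For any active $j$, \eq{ode} gives
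\begin{equation}\label{eq:theta}
\theta_j'(s)=\frac{(w_\ell/w_j)(\varphi(s))}{(w_\ell/w_j)(\psi(u))}\,.
\end{equation}
We draw two conclusions from this. The first is that
\begin{equation}\label{eq:cmp}
\theta_i'(s)>\theta_j'(s)\qquad\text{if $i$ is high and $j$ is low.}
\end{equation}
Indeed, $\theta_i'(s)/\theta_j'(s)$ is the value of $w_j/w_i=1+(x_i-x_j)Q(x_j,\rho_{ij})$ at $\varphi(s)$ divided by its value at $\psi(u)$. The coordinates $x_i>x_j$ are the same at both points, while $\rho_{ij}(\varphi(s))>\rho_{ij}(\psi(u))$ by \eq{touch} and \lem{rho}(ii).

The second is that
\begin{equation}\label{eq:slow}
\theta_j'(s)-1\le\gamma\,\frac{\theta(s)-s}s\qquad\text{if $j$ is low.}
\end{equation}
To see this, let $\rho=\rho_{j\ell}(\psi(u))$, which is at most $\rho_{j\ell}(\varphi(s))$. Since $x_j<s$, \lem{rho}(i) gives
\[
\frac{w_\ell}{w_j}(\varphi(s))\le1+(x_j-s)Q(s,\rho)=\frac{x_j\rho+1-x_j}{s\rho+1-s}\,,
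\]
and so, by \eq{theta},
\[
\theta_j'(s)\le\frac{u\rho+1-u}{s\rho+1-s}=1+(u-s)Q(s,\rho)\,.
\]
As $c_j<1$ and $c\in\Gamma_k(p)$, at least $k-1$ coordinates of $\psi(u)$ other than $j,\ell$ are $\ge u>s$. So $Q(s,\rho)\le\gamma/s$, which proves \eq{slow}.

Let $S$ be the set of $s$ at which $\theta(s)>s$ and some index is low. We show that $S$ is empty. First, every $s_1\in S$ has a left neighborhood contained in $S$. Indeed, indices which are inactive at $s_1$ stay inactive nearby, those which are high at $s_1$ are inactive immediately to its left by \eq{cmp}, and those which are low at $s_1$ still satisfy $c_j<s$ nearby.

Suppose that $s_0\in S$ and let $(a,s_0]$ be the largest interval of this form contained in $S$. The function $\theta$ is locally Lipschitz, and wherever it is differentiable its derivative equals that of every active $\theta_j$. By \eq{slow}, $(\theta(s)-s)s^{-\gamma}$ is nonincreasing on $(a,s_0]$. Hence, for some $\delta>0$,
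\begin{equation}\label{eq:gap}
\theta(s)-s\ge\delta s^\gamma\,,\qquad a<s\le s_0\,.
\end{equation}
If $a>0$, then $\theta(a)>a$. Some $j$ is low along a sequence decreasing to $a$. It is active at $a$ and $c_j\le a$, so it is low at $a$. Then $a$ and a left neighborhood of $a$ lie in $S$, contrary to the choice of $a$. Therefore $a=0$.

For small $s$, a low index $j$ must have $c_j=0$. For such $j$ and all $v\in(0,1)$ we have $\psi_j(v)<v$ and, by \lem{rho}(iii), $v\rho_{j\ell}(\psi(v))\le n(1-v)$. So \eq{ode} and \lem{rho}(i) give $\psi_j'(v)\ge\kappa_j/(n+1)$. Consequently
\[
\frac{\kappa_j}{n+1}\,\theta(s)\le\psi_j(\theta(s))=\varphi_j(s)<s\,.
\]
Thus $\theta(s)=O(s)$ as $s\downarrow0$, contradicting \eq{gap}. We have shown that no index is ever low, for any $1<k<n$ and any ordered pair of profiles with a common crossing vector.

Finally, suppose that $j$ is high at $s$, and let $\tilde\psi,\tilde\varphi$ be the reflected profiles. By \eq{touch}, $\tilde\psi(1-u)\le\tilde\varphi(1-s)$, with equality in coordinate $j$. Moreover $1-c_j<1-u<1-s$. So $j$ is low at $1-u$ when $(\psi,\varphi)$ is replaced by $(\tilde\varphi,\tilde\psi)$, which is impossible. Since some index is active whenever $\theta(s)>s$, there is no such $s$. This completes the proof of (A).

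\medskip\noindent
{\em Step 5. Proof of (B).}

\prop{ties} covers the case of ties, and there clearly are ties in (b) and (c). Let $\psi$ be a profile for $p$ and let $V_1,\ldots,V_n$ be independent with cdf's $\psi_1,\ldots,\psi_n$. They are absolutely continuous, so there are no ties, and their time and cause satisfy
\begin{equation}\label{eq:fact}
P(T\in ds,\,C=\{j\})=w_j(\psi(s))\psi_j'(s)\,ds=p_j\,\frac{w_\ell(\psi(s))}{p_\ell}\,ds\,.
\end{equation}
Hence they are independent and $P(C=\{j\})=p_j$. Applying a strictly increasing $g$ to all the variables does not affect this.

Conversely, assume that time and cause are independent and that there are no ties, so that $p$ is a probability vector. The cdf $H$ of $T$ is continuous, because an atom of $T$ would be an atom of every $X_i$ and would give $P(C=[n])>0$. Let $I$ be the open interval $\{t\,|\,0<H(t)<1\}$. For $t\in I$ and all $i$,
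\[
P(X_i<t)\ge p_iH(t)>0\,,\qquad P(X_i>t)\ge p_i(1-H(t))>0\,.
\]
An atom of $X_i$ at $t\in I$ would thus be an atom of $T$, by placing $k-1$ of the other variables below $t$ and the rest above. So $\mathbf F=(F_1,\ldots,F_n)$ is continuous on $I$ with values in $(0,1)^n$, and on $I$
\begin{equation}\label{eq:basic}
w_i(\mathbf F(t))\,dF_i(t)=P(T\in dt,\,C=\{i\})=p_i\,dH(t)\,.
\end{equation}

Now $F_i(t)w_i(\mathbf F(t))$ is the probability that $X_i$ and exactly $k-1$ other variables are $\le t$, so it is at most $H(t)$. By \eq{basic}, $d\log F_i\ge p_i\,d\log H$ on $I$, and hence $F_i$ tends to $0$ at the left end of $I$. By reflection it tends to $1$ at the right end. Each $F_i$ is therefore continuous on $\mathbb R$ and maps $I$ onto $(0,1)$.

By \eq{basic}, $dF_j=\kappa_j(w_\ell/w_j)(\mathbf F)\,dF_\ell$ on $I$. So $F_j$ is constant on the level sets of $F_\ell$, and $F_j=\psi_j\circ F_\ell$ for a nondecreasing map $\psi_j$ of $[0,1]$ onto itself, which is necessarily continuous. The substitution $s=F_\ell(t)$ gives \eq{ode} in integrated form, with a continuous positive integrand. Thus $\psi$ is a profile, and $\psi=\psi^{p,c}$ for some $c\in\Gamma_k(p)$ by (A). Let $g(v)=\inf\{t\,|\,F_\ell(t)\ge v\}$. It is strictly increasing because $F_\ell$ is continuous, and $P(g(V_j)\le t)=\psi_j(F_\ell(t))=F_j(t)$. This is (a).
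\end{proof}

Table~1 lists the nondegenerate solutions. In it, $m$ is the number of indices at which $p$ is largest, and $g$ is strictly increasing, except that for $k=n$ it is strictly decreasing. The last column counts the solutions without ties for a given $p$ and a given continuous distribution of $T$. It is justified by \cor{count}.

\begin{center}
\begin{tabular}{c|c|c|c}
Ties & Case & Solutions & Number\\
\hline
no & $k\in\{1,n\}$ & $g$-exponential & $1$\\
no & $1<k<n$, $m=n$ & i.i.d., continuous & $1$\\
no & $1<k<n$, $m=1$ & \thm{main}(B)(a) & $\binom{n-1}{k-1}$\\
no & $1<k<n$, $1<m<n$ & \thm{main}(B)(a) & continuum\\
\hline
yes & $k\in\{1,n\}$ & $g$-geometric & \\
yes & $1<k<n$, $n=2k-1$ & \prop{ties}(ii) & \\
yes & $1<k<n$, $n\ne2k-1$ & none &
\end{tabular}
\vskip .3 cm
Table 1
\end{center}

\begin{Corollary}\label{cor:count}
Let $H$ be a continuous cdf and let $p$ be a positive probability vector whose largest entry occurs $m$ times. Call $(F_1,\ldots,F_n)$ a solution if $T$ has cdf $H$, $P(C=\{i\})=p_i$ for all $i$, and time and cause are independent. The solutions are in one to one correspondence with $\Gamma_k(p)$. In particular:
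\begin{description}
\item{\rm(i)} If $m=1$, there are exactly $\binom{n-1}{k-1}$ solutions. For each $A\subset[n]\setminus\{\ell\}$ with $|A|=k-1$, exactly one of them satisfies, on $\{0<H<1\}$, that $F_j>F_\ell$ for $j\in A$ and $F_j<F_\ell$ for $j\notin A\cup\{\ell\}$.
\item{\rm(ii)} If $m=n$, there is exactly one solution, and $F_1=\cdots=F_n$.
\item{\rm(iii)} If $1<m<n$ and $1<k<n$, there is a continuum of solutions.
\end{description}
\end{Corollary}

\begin{proof}[\bf Proof:]
By Step~5, the vectors with independent time and cause and with $P(C=\{i\})=p_i$ are exactly those of the form $F_i=\psi_i^{p,c}\circ F$, where $c\in\Gamma_k(p)$ and $F$ is a continuous cdf. The vector determines $F=F_\ell$, hence also $\psi^{p,c}$ and $c$. The cdf of $T$ is $K\circ F$, where $K$ is the cdf of the $k$th smallest of the $V_i$. By \eq{fact}, $K$ is a homeomorphism of $[0,1]$. So for each $c$ there is exactly one admissible $F$, namely $K^{-1}\circ H$.

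It remains to describe $\Gamma_k(p)$. If $m=1$, then $|J|=(k-1)+(n-k)$. Each $j\in J$ is counted in at least one of the two constraints defining $\Gamma_k(p)$, so it is counted in exactly one and both constraints are equalities. Thus $c$ is the indicator of a subset of $J$ of size $k-1$. If $m=n$, then $J$ is empty. In case (iii), let one coordinate of $c$ be any number in $(0,1)$. The remaining $n-m-1\le n-3$ coordinates can be filled with at most $k-2$ ones and at most $n-k-1$ zeros.
\end{proof}

\section{Some discussion}\label{discussion}

\begin{Remark}\rm
\thm{main} contains Theorem~1 of \cite{k22}. If $P(X_1<X_2)$ and $P(X_1>X_2)$ are positive, then the pair is nondegenerate for $k=1$, since a constant minimum would force one of the variables to equal the minimum a.s. Under \eq{k1}, $-\log(1-V_j)$ is exponential with rate $\kappa_j$, so (a) is the $g$-exponential case, while (b) is the $g$-geometric one.

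The version for $n$ variables, \cite[Cor.~1]{k22}, assumes that the minimum is independent of the three events $\{X_i<M_i\}$, $\{X_i=M_i\}$, $\{X_i>M_i\}$ for each $i$, where $M_i=\min_{j\ne i}X_j$. \prop{ties}(i) shows that even with ties the single event $\{X_i\le M_i\}$ for each $i$ is enough.
\end{Remark}

\begin{Example}[the median of three]\rm
Let $n=3$ and $k=2$, without ties. If $p_1<p_2=p_3$, then $\psi_2(s)=\psi_3(s)=s$ and $q_1(s)=(1-2s)/(2s(1-s))$. With $\kappa=p_1/p_2$, \eq{Phi} shows that the profiles are given by
\[
\psi_1(s)=s+(1-\kappa)\int_s^c\Big(\frac{s(1-s)}{u(1-u)}\Big)^{\kappa/2}du\,,\qquad0\le c\le1\,.
\]
If instead $p_1>p_2=p_3$, there are exactly two profiles. One has $\psi_2>\psi_1>\psi_3$ on $(0,1)$, and the other is obtained by interchanging the indices $2$ and $3$. So here $X_2$ and $X_3$ cannot have the same distribution, although they are equally likely causes.
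\end{Example}

\begin{Remark}\rm
We do not have a closed form for $\psi^{p,c}$ in general, but by Steps~3 and~4 it is the increasing limit of the explicit iteration \eq{Phi}. Also, the definition of $\Gamma_k(p)$ shows that in case (a), for every $t$, $F_\ell(t)$ is the $k$th largest of $F_1(t),\ldots,F_n(t)$. For $k=1$ this is the familiar fact that the exponential variable with the largest rate is the most likely to be the minimum.
\end{Remark}

\begin{Remark}\rm
The assumption that every $p_i$ is positive cannot be dropped from \thm{main}(B). For $k=1$, a variable which is a.s.\ not a cause can simply be discarded, but for $1<k<n$ it may still influence $T$. Take $n=3$ and $k=2$, let $X_1,X_2$ be uniform on $\{1,\ldots,r\}$ with $r\ge3$, and let $X_3$ be $0$ or $r+1$ with equal probabilities. For $t=1,\ldots,r$,
\[
P(T=t,C=\{1,2\})=\frac1{r^2}\,,\qquad P(T=t,C=\{i\})=\frac{r-1}{2r^2}\,,\quad i=1,2\,.
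\]
So time and cause are independent, there are ties, and $T$ takes $r$ values. Such degenerate cases are not classified here.

Similarly, for $1<k<n$ with ties, our proof uses independence of $T$ and the whole set $C$, and we make no claim under independence of $T$ and each $\{i\in C\}$ separately. Without ties the two conditions are the same.
\end{Remark}

\end{document}
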